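# Global Attitude Tracking with Zero Ultimate Mean-Square Error from Noisy, Biased Sensors, Given Known Inertia and Reference Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim and Vamvoudakis gave a stochastic filter-based attitude controller with semi-globally uniformly ultimately bounded errors, treating the vector measurements as exact. We show that the ultimate bound can be made zero from every initial state. The gyroscope and both vector sensors may carry unknown constant biases and white noise of any unknown intensity, and an unknown constant torque acts on the body. We assume a known inertia matrix, unconstrained torque, and a reference with bounded velocity and acceleration that is known $O(\log t)$ ahead. Under a randomized time-varying controller, every moment of the tracking and estimation errors is $O(1/\log t)$. The reference may be unexciting or exponentially unstable. For a constant target attitude, the mean-square tracking error is $O(t^{-1/2})$. If the sensor noise is nondegenerate, this last rate is minimax optimal in time average. Under the same condition, and for distinct principal moments, no controller achieves global almost sure convergence to a generic steady rotation.

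## I. Introduction

A vehicle with a low-cost inertial unit sees its rotation through a gyroscope and a few direction sensors, all biased and noisy. This paper asks how much steady-state tracking error such sensors force.

Without noise, the problem is well understood. Attitude and gyro bias can be estimated almost globally [2] or globally [3], and locally even from scalar measurements [4]. Vector-sensor biases can be estimated when the motion is exciting enough [5]. Hybrid controllers give global tracking [6]–[8], and almost global tracking is possible from vector and biased gyro data with unknown inertia [9]. Under persistent noise, the guarantees known to us leave a positive residual [1], [10], [11].

The closest work is that of Hashim and Vamvoudakis [1]. Their Theorem 2 states that a neural-network filter, coupled with a disturbance-rejecting control law, has semi-globally uniformly ultimately bounded (SGUUB) errors. Three restrictions remain: 1) the ultimate bound is positive and grows with the noise, the gyro bias and the disturbance; 2) the bias and noise of the vector sensors are dropped in the analysis; and 3) the result is not global.

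This paper makes the following contributions.

1. A calibration filter recovers all sensor biases and the constant disturbance from any initial state, with no prior bounds on them or on the noise (Theorem 1).
2. For known inertia and every previewed reference with bounded velocity and acceleration, all moments of the tracking and estimation errors tend to zero (Theorem 2). This removes all three restrictions.
3. Under nondegenerate noise, convergence in moments cannot be strengthened to almost sure convergence along unstable steady rotations (Theorem 3).
4. Under nondegenerate noise, the optimal time-averaged mean-square rate for a constant target is $t^{-1/2}$ (Theorems 2 and 4).

Simply lowering the gains does not give the second result. Euler's equation can amplify errors exponentially along the reference, and then any finite calibration is soon lost. The equation preserves volume, however. We insert rare, bounded maneuvers that exchange its expanding and contracting directions, so that each stretch of the reference cancels the amplification produced by earlier ones. The body can then run without measurements for much longer than the calibration took.

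The result concerns attainable asymptotic accuracy. Unlike the law in [1], our controller reads the reference ahead and leaves it on a set of times of density zero. It relies on the model being exact, its constants are large, and Lyapunov stability is not claimed.

Several ideas are borrowed. Exchanging directions to remove Lyapunov exponents is the Mañé–Bochi mechanism [12], related to spin echoes [13] and stabilization by noise [14]. Sparse forced experiments go back to Robbins [15]. Theorem 3 adapts volume arguments from control under information constraints [16], [17]. Theorem 4 uses the exploration trade-off behind square-root regret bounds such as [18].

Section II gives notation and cited facts, and Section III states the problem. Sections IV and V construct the filter and the controller, which Section VI summarizes. Section VII proves the lower bounds, and Section VIII concludes.

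## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. The standard basis is $\mathbf e_j$, the matrix units are $E_{ij}$, and $\kappa(P)=\|P\|\|P^{-1}\|$.

Let $[u]_\times v=u\times v$, and define $\Upsilon$ by $[\Upsilon(M)]_\times=\frac12(M-M^\top)$. The attitude distance of [1] is $\frac14{\rm Tr}\{I-RR_d^\top\}=\frac14\|R-R_d\|^2$. Let $\Pi(u,v)$ be the matrix with rows $u^\top,v^\top,(u\times v)^\top$. It is affine in each argument, and
$$R=\Pi(R^\top\mathbf e_1,R^\top\mathbf e_2),\qquad R\in SO(3).\tag{1}$$
Fix a smooth nondecreasing $\chi$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$.

The notation $x=O(r)$ means $|x|\le Cr$. The notation $x=O_{\rm m}(r)$ means $\|x\|_p\le C_pr$ for every finite $p$. By Burkholder's inequality, the mean of $T$ martingale differences that are uniformly $O_{\rm m}(r)$ is $O_{\rm m}(rT^{-1/2})$. We use four other known facts.

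**F1** [19], [20]. Suppose a diffusion with smooth coefficients satisfies the parabolic Hörmander condition and reaches every nonempty open set, from every point and at every positive time, with positive probability. Suppose its generator satisfies $\mathcal LV\le-cV+C$ for some $c>0$ and a smooth $V\ge1$ with compact sublevel sets. Then it has a unique invariant law $\pi$, and for some $C',c'>0$,
$$|\mathbb E_xg(x_t)-\pi(g)|\le C'e^{-c't}V(x)\sup|g|.$$

**F2** [21, Ch. 7]. Let $\mathbb P,\mathbb P'$ be the laws of $dX=\mu\,dt+\Sigma\,d\beta$ and $dX=\mu'dt+\Sigma\,d\beta$, with $X(0)=0$ and $\Sigma$ invertible. Let the drifts be nonanticipative functionals of $X$, locally square integrable on every continuous path. Then the laws are equivalent on $[0,t]$. Under $\mathbb P$, with $v=\Sigma^{-1}(\mu-\mu')$,
$$\log\frac{d\mathbb P}{d\mathbb P'}=\int_0^tv^\top d\beta+\frac12\int_0^t|v|^2ds.$$

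**F3** [22, Ch. 2]. Every event $B$ satisfies $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12\exp(-{\rm KL}(\mathbb P\|\mathbb P'))$.

**F4** [23]. If $X_1,\dots,X_k$ generate the Lie algebra of a connected Lie group, then every group element is a finite product of factors $\exp(sX_j)$, $s\in\mathbb R$.

## III. Problem Formulation

### A. Dynamics and Measurements

The plant is that of [1]:
$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=J\Omega\times\Omega+\mathcal T+d.\tag{2}$$
Take principal axes, so that $J={\rm diag}(J_1,J_2,J_3)>0$. Put
$$f(\omega)=J^{-1}(J\omega\times\omega)=(a_1\omega_2\omega_3,\ a_2\omega_3\omega_1,\ a_3\omega_1\omega_2)^\top,$$
where $a_1=(J_2-J_3)/J_1$ and cyclically. Then $|f(\omega)|\le a|\omega|^2$ with $a=\max_j|a_j|$. The Jacobian $A(\omega)$ of $f$ is linear in $\omega$ and has trace zero. Moreover,
$$f(\omega+v)=f(\omega)+A(\omega)v+f(v),\qquad A(\omega)\omega=2f(\omega).$$

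The integrated outputs $X=(Z,Y_1,Y_2)$ of the gyroscope and the vector sensors satisfy $X(0)=0$ and
$$dX=(\Omega+W_b,\ R^\top r_1+b_1,\ R^\top r_2+b_2)\,dt+\Sigma\,d\beta.\tag{3}$$
Here $\beta$ is a standard Brownian motion in $\mathbb R^9$, and $r_1,r_2$ are non-collinear. After taking linear combinations of $Y_1,Y_2$ and choosing the inertial frame, we may assume $r_i=\mathbf e_i$.

The initial state and the constants $d,W_b,b_1,b_2\in\mathbb R^3$ and $\Sigma\in\mathbb R^{9\times9}$ are arbitrary and unknown. A tilde denotes a true value minus its estimate, and $\tilde b=|\tilde b_1|+|\tilde b_2|$.

**Assumption 1.** The reference satisfies $\dot R_d=R_d[\Omega_d]_\times$, with $\Omega_d\in C^1$ and $|\Omega_d|,|\dot\Omega_d|\le\gamma$. The controller knows $J,r_1,r_2,\gamma$. At time $t$ it may read the reference up to time $t+4+\log(1+t)$.

The preview is automatic when the reference is a prescribed function of time. Define the tracking error and the total error by
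$$\mathcal E_c=\|R-R_d\|+|\Omega-\Omega_d|,\qquad \mathcal E=\mathcal E_c+\|R-\hat R\|+|\tilde W_b|+\tilde b+|\tilde d|.$$

Unless stated otherwise, constants $C,c>0$ and $n_0$ may depend on $J,\gamma,\Sigma,d,W_b,\Omega(0)$, the moment order, and an upper bound for $|b_i|$. They depend on nothing else, and the controller does not use them.

### B. Stochastic Formulation

As in [1], the gyro output may enter the torque directly. We therefore write $\mathcal T\,dt=dU$.

**Definition 1.** An *admissible controller* is a measurable nonanticipative rule that maps an independent random seed and each continuous path $X$ to a continuous path $U$ with $U(0)=0$. The closed loop must have a weak solution for all values of the unknowns.

For a continuous $U$, the variable $m=J\Omega-U$ solves
$$\dot m=(m+U)\times J^{-1}(m+U)+d.$$
This field is divergence free, and $m^\top\dot m$ grows at most quadratically in $m$. Hence the state exists for all time. For fixed $U$, the map $\Omega(0)\mapsto\Omega(t)$ is injective and preserves volume.

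**Lemma 1.** Let $0<k\le1$, let $g$ be known at time $0$, and let $B$ be a fixed matrix. Suppose
$$J\,d\Omega=(J\Omega\times\Omega-k\Omega+g)\,dt+kB\,d\beta'$$
for a Brownian motion $\beta'$. Then, for even $p$, with $c,C$ depending only on $J,B,p$,
$$\|J^{1/2}\Omega(t)\|_p\le e^{-ckt}\|J^{1/2}\Omega(0)\|_p+C\big(\|g\|_p/k+\sqrt k\big).$$

*Proof.* Put $V=\Omega^\top J\Omega$, $m=p/2$ and $r=|g|^2/k^2+k$. Itô's formula gives
$$dV=\big(-2k|\Omega|^2+2\Omega^\top g+k^2{\rm Tr}\{B^\top J^{-1}B\}\big)dt+2k\Omega^\top B\,d\beta'.$$
By Young's inequality,
$$\mathcal LV^m\le-2ckV^m+CkrV^{m-1}\le-ckV^m+C'kr^m.$$
Apply Dynkin's formula to $e^{ckt}V^m$ with localization, and take $p$th roots. ∎

A *motion* is a pair $(R_*,\Omega_*)$ with $\dot R_*=R_*[\Omega_*]_\times$ and $\Omega_*\in C^1$. Its *transition matrix* $\Phi(t,s)$ is that of $\dot v=A(\Omega_*)v$, so $\det\Phi=1$. Its *feedforward torque*, for a constant $\hat d$, is
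$$\mathcal T=J\big(\dot\Omega_*-f(\Omega_*)\big)-\hat d.\tag{4}$$

**Lemma 2.** Apply (4) on $[0,\tau]$, and suppose $\|\Phi(t,s)\|\le K$ there. Put $\eta=|\Omega(0)-\Omega_*(0)|+\tau|J^{-1}\tilde d|$. If $4aK^2\tau\eta<1$, then on $[0,\tau]$
$$|\Omega-\Omega_*|\le2K\eta,\qquad\|R-R_*\|\le\|R(0)-R_*(0)\|+2K\tau\eta.$$

*Proof.* The difference $v=\Omega-\Omega_*$ solves $\dot v=A(\Omega_*)v+f(v)+J^{-1}\tilde d$. It vanishes if $\eta=0$. Otherwise, as long as $|v|\le2K\eta$, variation of constants gives
$$|v|\le K\eta+4aK^3\tau\eta^2<2K\eta.$$
This proves the first bound by continuity. The second follows from $\frac d{dt}(RR_*^\top)=R[v]_\times R_*^\top$. ∎

## IV. Calibration-Based Stochastic Filter

### A. Schedule and Measurement Setup

The seed consists of a number $\zeta$, uniform on $[1,2]$, and an independent standard Brownian motion $\xi$ in $\mathbb R^3$. Cycle $n\ge0$ occupies $[t_n,t_{n+1})$, where $t_n=2^n\zeta$. Within it we use the local time $t-t_n$ and the parameters
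$$D=2^n,\qquad T=\lceil\sqrt D\rceil.$$
A cycle lasts between $D$ and $2D$, and anything unfinished at its end is abandoned. Before $t_0$ the torque is zero. Parameter estimates start at zero and are held between updates. Put $R_\circ=R_d(0)$.

Given consecutive windows of equal length, let $z^j$ be the increment of $Z$ over window $j$, divided by the window length. Let $y_i^j$ be the same quotient for $Y_i$, minus $\hat b_i$.

### B. Filter Design

**Phase 1 (length $2T$).** Apply $dU=-dZ+d\xi$. At the end set $\hat b_i=(Y_i(2T)-Y_i(T))/T$.

**Phase 2 ($2T$ slots of length one).** Each slot begins with four windows of length $h=T^{-1/8}/8$, during which the torque is zero. For the rest of the slot apply $dU=-dZ$. Let $\hat W_b$ be the mean over the first $T$ slots of
$$z^1-\frac1{2h}\Upsilon\big(\Pi(y_1^1,y_2^2)^\top\,\Pi(y_1^3,y_2^4)\big).\tag{5}$$
Let $\hat d$ be the mean over the last $T$ slots of
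$$J\Big(\frac{z^2-z^1}h-\frac12A(z^1-\hat W_b)(z^2-\hat W_b)\Big).\tag{6}$$
Project each mean onto the ball of radius $T$ before using it.

**Phase 3 (length $T$).** Apply $dU=-k(dZ-\hat W_b\,dt)-\hat d\,dt$ with $k=T^{-1/12}$.

**Phase 4.** Perform steps of length $5\ell$ for $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, where $\ell_0=T^{1/40}$. Section V specifies when to stop. Each step has five windows of length $\ell$.

- In windows 1–3 apply $\mathcal T=-\hat d$, and form $S_j=\Pi(y_1^j,y_2^j)$. For $j=1,2$, let $q_j$ be the projection of $\Upsilon(S_1^\top(S_{j+1}-S_j))$ onto the unit ball. Then add $J(q_2-q_1)/\ell^2$ to $\hat d$.
- In window 4 apply $\mathcal T=-\hat d-J(2q_2-q_1)/\ell^2$.
- Let $\check R$ be a rotation nearest to $S_3$. Choose $|\phi|\le\pi$ with $\check R\exp[\phi]_\times=R_\circ$. In window 5 apply (4) for the motion $\check R\exp(\chi(u/\ell)[\phi]_\times)$, $0\le u\le\ell$.

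All choices, here and below, are made by fixed Borel rules.

**Theorem 1.** Consider (2)–(3) with $J$ known, and condition on $\zeta$. Suppose any torque applied after Phase 4 satisfies $|\mathcal T+\hat d|\le C$. Then
$$\Omega(t)=O_{\rm m}\big((1+t)^2\big),\tag{7}$$
and the following hold in every cycle $n\ge n_0$.

(a) At local times in $[T,5T]$, $\Omega=O_{\rm m}(1)$. Phases 1 and 2 give
$$\tilde b=O_{\rm m}(T^{-1/2}),\qquad \tilde W_b,\ \tilde d=O_{\rm m}(T^{-1/8}).$$
Phase 4 changes $\hat d$ by at most $CT^{-1/20}$ in total.

(b) There is an event $\mathcal G_n$ with $\mathbb P(\mathcal G_n^c)\le C_pD^{-p}$ for all $p$. On it, $\tilde b\le T^{-1/4}$, $|\Omega|\le C$ throughout Phase 4, and each step ends with
$$|\Omega|\le\ell^{-7/5},\qquad|J^{-1}\tilde d|\le\ell^{-12/5},\qquad\|R-R_\circ\|\le C(\ell^{-2/5}+\tilde b).\tag{8}$$
On the same event, throughout every step after the first,
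$$\|R-R_\circ\|+|\Omega|\le C(\ell^{-2/5}+\tilde b).\tag{9}$$

*Proof.* **Step 1: a crude bound.** Since $|q_j|\le1$, Phase 4 changes $\hat d$ by at most $C\sum\ell^{-2}\le CT^{-1/20}$. By the projections, the control always has the form
$$dU=-k\,dZ+\iota\,d\xi+g\,dt,\qquad 0\le k\le1,\quad\iota\in\{0,1\},\quad|g|\le C(1+t).$$
For $V=1+\Omega^\top J\Omega$, the drift of $V^m$ is therefore at most $C(1+t)V^{m-1/2}$. Localization and Jensen's inequality give $(\mathbb EV^m)^{1/(2m)}\le C(1+t)^2$. This proves (7). Between updates the coefficients are locally Lipschitz, so the closed loop has a unique global strong solution.

**Step 2: velocity moments.** Phase 1 has the form in Lemma 1, with $k=1$ and $g=d-W_b$. Since $e^{-cT}D^2$ is bounded, (7) gives $\Omega=O_{\rm m}(1)$ on $[T,2T]$.

In a slot of Phase 2, the torque-free part increases $|J^{1/2}\Omega|$ by at most $C$. The damped part lasts at least $1/2$. By Lemma 1, the values $x_j$ of $\|J^{1/2}\Omega\|_p$ at slot boundaries satisfy $x_{j+1}\le e^{-c/2}x_j+C$. Hence $\Omega=O_{\rm m}(1)$ throughout Phase 2.

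**Step 3: vector biases.** The diffusion $(R,\Omega)$ of Phase 1 satisfies F1, for three reasons.

- The noise fields span the $\Omega$ directions because of $\xi$. Their brackets with the drift supply the attitude directions.
- A smooth torque joins any two states in any positive time. Solutions depend continuously on the additive noise path, and Wiener measure has full support. Thus every open set is reached with positive probability.
- The proof of Lemma 1 gives the drift condition for $V=1+\Omega^\top J\Omega$.

The diffusion is invariant under $R\mapsto OR$ for every $O\in SO(3)$. By uniqueness, so is its invariant law, and the invariant mean of $R$ is therefore zero.

Let $\mathcal F_s$ be the filtration of $\zeta,\beta,\xi$. For this diffusion continued indefinitely, put $F(s)=\int_0^\infty\mathbb E[R(s+u)\mid\mathcal F_s]\,du$. By F1, $\|F(s)\|\le C(1+|\Omega(s)|^2)$. The matrices
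$$F(j+1)-F(j)+\int_j^{j+1}R\,ds,\qquad T\le j<2T,$$
are martingale differences of size $O_{\rm m}(1)$. Summing gives $T^{-1}\int_T^{2T}R\,ds=O_{\rm m}(T^{-1/2})$. The averaged sensor noise has the same size, so $\tilde b=O_{\rm m}(T^{-1/2})$.

**Step 4: gyro bias and disturbance.** Condition on the past at the start of a slot, and call that time $0$. The motion during the four windows is then deterministic. The four noise averages are independent, centered and $O_{\rm m}(h^{-1/2})$. Expressions (5) and (6) are affine in the data of each window separately. Their conditional means therefore equal their noise-free values.

Let $N=1+\sup_{[0,4h]}|\Omega|$, which is $O_{\rm m}(1)$. On this interval,
$$\|\dot R\|\le N,\qquad\|\ddot R\|+|\dot\Omega|\le CN^2,\qquad|\ddot\Omega|\le CN^3.$$
Put $v_i(u)=h^{-1}\int_u^{u+h}R^\top\mathbf e_i\,ds$ and $S(u)=\Pi(v_1(u),v_2(u+h))$. By (1) and the product rule, for $0\le u\le2h$,
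$$S(u)=R(0)+O(hN),\qquad\dot S(u)=\dot R(0)+O(hN^2).$$
Since $\Upsilon$ vanishes on symmetric matrices,
$$\frac{\Upsilon(S(0)^\top S(2h))}{2h}=\Upsilon\Big(S(0)^\top\frac{S(2h)-S(0)}{2h}\Big)=\Omega(0)+O(hN^2).$$
The residual vector biases change this value by $O(h^{-1}\tilde b(1+\tilde b)^3)$. The conditional mean of (5) is thus $W_b+O_{\rm m}(h+h^{-1}T^{-1/2})$.

The statistic itself is $O_{\rm m}(h^{-3})$, so its centered parts average to $O_{\rm m}(h^{-3}T^{-1/2})$. Once $T\ge|W_b|$, projection cannot increase the error. Hence $\tilde W_b=O_{\rm m}(T^{-1/8})$.

The two terms inside the parentheses in (6) have noise-free values
$$f(\Omega(0))+J^{-1}d+O(hN^3)\quad\text{and}\quad f(\Omega(0))+O(hN^3+N|\tilde W_b|+|\tilde W_b|^2).$$
The statistic (6) is $O_{\rm m}(h^{-3/2})$. The same argument gives $\tilde d=O_{\rm m}(T^{-1/8})$.

**Step 5: slowing down.** Phase 3 has the form in Lemma 1 with $g=\tilde d-k\tilde W_b$. Thus $\Omega=O_{\rm m}(1)$ throughout it, and $\Omega=O_{\rm m}(T^{-1/24})$ at its end. This completes (a).

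At the start of a step of Phase 4, define
$$\epsilon=\ell|\Omega|+\ell^2|J^{-1}\tilde d|.$$
For the first step, $\epsilon=O_{\rm m}(T^{-1/60})$. Let $\nu$ be the largest norm of a noise average over windows 1–3 of a step, so that $\nu=O_{\rm m}(\ell^{-1/2})$. Let $\mathcal G_n$ be the event that

- $\tilde b\le T^{-1/4}$;
- $\epsilon\le\ell_0^{-2/5}=T^{-1/100}$ in the first step;
- $\nu\le\ell^{-9/20}$ in every step.

Markov's inequality with high moments, summed over the dyadic values of $\ell$, gives $\mathbb P(\mathcal G_n^c)\le C_pD^{-p}$.

**Step 6: refinement.** We show by induction that $\epsilon\le\ell^{-2/5}$ in every step on $\mathcal G_n$. Measure time $s\in[0,5]$ in units of $\ell$. Put $x=\ell\Omega$, and let $w=\ell^2J^{-1}\tilde d$ at the start of the step. This scaling preserves the form of (2). Write
$$\delta=\epsilon^2+\epsilon\tilde b+\nu.$$
For large $n_0$, the quantities $\epsilon,\tilde b,\nu,\delta$ are as small as needed below.

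On $[0,3]$ we have $x'=f(x)+w$. Lemma 2 with $\Omega_*=0$ gives $x=O(\epsilon)$. Integrating,
$$x(s)=x(0)+sw+O(\epsilon^2),\qquad R(s)=R(0)\big(I+[sx(0)+\tfrac12s^2w]_\times\big)+O(\epsilon^2).$$
Let $\theta_j=\int_{j-1}^j(sx(0)+\frac12s^2w)\,ds$ and $R_j=R(0)\exp[\theta_j]_\times$. The mean of $R$ over window $j$ is $R_j+O(\epsilon^2)$, and $\theta_{j+1}-\theta_j=x(0)+jw$.

By (1), the map
$$\Xi(R)=\Pi(R^\top\mathbf e_1+\tilde b_1,\ R^\top\mathbf e_2+\tilde b_2)-R$$
has norm and Lipschitz constant $O(\tilde b)$ on $SO(3)$. Since $S_j=R_j+\Xi(R_j)+O(\epsilon^2+\nu)$, it follows that
$$S_j=R(0)+O(\epsilon+\tilde b+\nu),\qquad S_{j+1}-S_j=R(0)[x(0)+jw]_\times+O(\delta).$$
Hence the projection is inactive and $q_j=x(0)+jw+O(\delta)$.

The updated disturbance error is $w^+=w-(q_2-q_1)=O(\delta)$. Also $2q_2-q_1=x(3)+O(\delta)$. On $[3,4]$ we have $x'=f(x)+w^+-(2q_2-q_1)$, so $x=O(\epsilon+\delta)$ there. Consequently,
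$$x(4)=O(\delta),\qquad\|\check R-R(4)\|=O(\epsilon+\tilde b+\nu).$$
On $[4,5]$ the scaled nominal velocity is bounded, so Lemma 2 applies with $K\le C$. On that window it gives
$$|x-\chi'(s-4)\phi|=O(\delta),\qquad\|R-R_*\|=O(\epsilon+\tilde b+\nu).\tag{10}$$
The next value of $\epsilon$ is therefore
$$2|x(5)|+4|w^+|\le C\delta\le C\ell^{-2/5}\big(\ell^{-2/5}+T^{-1/4}+\ell^{-1/20}\big)\le(2\ell)^{-2/5}$$
for large $n_0$. This closes the induction and, with (10), proves (8).

In every later step, (8) for the preceding step gives $|\phi|\le C(\ell^{-2/5}+\tilde b)$. The estimates above then yield (9). They also hold on the executed part of an unfinished step. ∎

## V. Filter-Based Tracking Controller

### A. Maneuvers That Cancel Error Growth

Let $\mathfrak g$ be the Lie algebra generated by the matrices $A_j=A(\mathbf e_j)$, and let $G$ be its connected matrix group. Every transition matrix lies in $G$. Explicitly,
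$$A_1=a_2E_{23}+a_3E_{32},\quad A_2=a_1E_{13}+a_3E_{31},\quad A_3=a_1E_{12}+a_2E_{21}.$$
Up to relabeling the axes, there are three cases.

- If the moments are distinct, all $a_j$ are nonzero. Then $A_3$ and $[A_1,A_2]=a_3(a_2E_{21}-a_1E_{12})$ span $E_{12}$ and $E_{21}$. The other pairs follow cyclically, so $G=SL(3,\mathbb R)$.
- If $J_1=J_2\ne J_3$, then $a_3=0$ and $a_2=-a_1\ne0$. The group $G$ consists of the matrices $\left(\begin{smallmatrix}Q&v\\0&1\end{smallmatrix}\right)$ with $Q\in SO(2)$ and $v\in\mathbb R^2$.
- If all moments agree, $G=\{I\}$.

Put $\mathcal K=G\cap SO(3)$.

**Lemma 3.**

(a) For all $R_a,R_b\in SO(3)$ and $O\in\mathcal K$, some motion on $[0,1]$ goes from $R_a$ to $R_b$, is at rest near both ends, and has $\Phi(1,0)=O$. It satisfies $|\Omega_*|+|\dot\Omega_*|\le C$, where $C$ depends only on $J$.

(b) For all $\Psi,P\in G$, some $O\in\mathcal K$ satisfies $\kappa(\Psi OP)\le\max\{\kappa(\Psi),\kappa(P)\}$.

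*Proof.* (a) A turn through angle $s$ about axis $j$, at any speed, multiplies the pair $(R_*^\top R_a,\Phi)$ on the left by $\exp(sX_j)$, where $X_j=(-[\mathbf e_j]_\times,A_j)$. The Lie algebra $\mathfrak h$ generated by the $X_j$ projects onto both $\mathfrak{so}(3)$ and $\mathfrak g$. Hence $\{x:(x,0)\in\mathfrak h\}$ is an ideal of the simple algebra $\mathfrak{so}(3)$.

If this ideal were zero, $\mathfrak h$ would be the graph of a homomorphism from $\mathfrak g$ onto $\mathfrak{so}(3)$. That is impossible, since $\mathfrak g$ is either solvable or simple of dimension eight. Thus $\mathfrak h=\mathfrak{so}(3)\oplus\mathfrak g$.

Let $\mathcal S=\{\exp(sX_j):|s|\le1,\ j=1,2,3\}$. By F4, the increasing compact symmetric sets $\mathcal S^m$ cover $SO(3)\times G$. By Baire's theorem some $\mathcal S^m$ has interior, so $\mathcal S^{2m}$ is a neighborhood of the identity. The interiors of these sets therefore cover the group too.

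By compactness, a single $\mathcal S^M$ contains $SO(3)\times\mathcal K$. Write $(R_b^\top R_a,O)$ as a product of $M$ elements of $\mathcal S$, and perform each turn in time $1/M$ with the profile $\chi$.

(b) For $G=SL(3,\mathbb R)$, take singular value decompositions
$$\Psi=O_1\,{\rm diag}(\sigma_i)\,O_2,\qquad P=O_3\,{\rm diag}(\sigma_i')\,O_4,$$
with all $O_j\in SO(3)$, the $\sigma_i$ nonincreasing and the $\sigma_i'$ nondecreasing. For $O=O_2^\top O_3^\top$, the singular values of $\Psi OP$ are $\sigma_i\sigma_i'$. In each ratio $(\sigma_i/\sigma_j)(\sigma_i'/\sigma_j')$ one factor is at most $1$, which gives the bound.

In the second case the singular values are $1$ and $(\sqrt{|v|^2+4}\pm|v|)/2$, so $\kappa$ increases with $|v|$. If $O$ has rotation block $Q$, the translation part of $\Psi OP$ is $v_\Psi+Q_\Psi Qv_P$. Choose $Q$ so that these two terms point in opposite directions. The third case is trivial. ∎

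Put $\alpha=1+\max_{|\omega|\le\gamma}\|A(\omega)\|$.

**Lemma 4.** Let $L\ge4$, and divide $[s_0,\infty)$ into blocks $[s,s+L]$. There is a motion starting at $(R_\circ,0)$ that equals $(R_d,\Omega_d)$ on $[s+2,s+L-1]$ in every block and satisfies
$$|\Omega_*|+|\dot\Omega_*|\le C,\qquad\sup_{t,t'\ge s_0}\|\Phi(t,t')\|\le Ce^{6\alpha L}.\tag{11}$$
Here $C$ depends only on $J$ and $\gamma$. Each block uses the reference only up to the end of that block.

*Proof.* Suppose the motion has been built up to time $s$, where it is at rest, and let $P=\Phi(s,s_0)$. On $[s+1,s+L]$ define it by
$$\Omega_*(t)=\chi(t-s-1)\,\chi(s+L-t)\,\Omega_d(t),\qquad R_*(s+2)=R_d(s+2).$$
The transition matrix $\Psi$ of this piece has $\kappa(\Psi)\le e^{2\alpha L}$. Choose $O$ by Lemma 3(b). On $[s,s+1]$, use Lemma 3(a) to join $R_*(s)$ to $R_*(s+1)$ with transition matrix $O$.

Then $\Phi(s+L,s_0)=\Psi OP$. By induction, $\kappa(P)\le e^{2\alpha L}$ at every block boundary. Since $\det P=1$, both $\|P\|$ and $\|P^{-1}\|$ are at most $\kappa(P)$. Within one block these norms grow by a factor of at most $Ce^{\alpha L}$. Thus $\|\Phi(t,s_0)^{\pm1}\|\le Ce^{3\alpha L}$ for all $t$, which gives (11). ∎

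### B. Control Law

Stop Phase 4 after the first step with $\ell\ge D^{9/10}$. Phases 1–4 then take at most $5T+20D^{9/10}$, which is less than $D$ for large $n$.

**Phase 5 (the rest of the cycle).** Apply (4) for the motion of Lemma 4, starting at the end of Phase 4, with
$$L=4+\frac{\log D}{200\alpha}.$$
Assumption 1 provides the preview this needs. Output $\hat R=R_*$ in Phase 5 and $\hat R=R_\circ$ at other times.

For $\Omega_d\equiv0$ we also consider the *set-point variant*, in which Phase 4 continues to the end of each cycle.

**Theorem 2.** Consider (2)–(3) under Assumption 1, with arbitrary $R(0),\Omega(0),d,W_b,b_1,b_2$ and $\Sigma$.

(a) For every $p\ge1$ and $t\ge0$,
$$\mathbb E[\mathcal E(t)^p]\le\frac{C_p}{\log(2+t)}.$$

(b) For each fixed $\zeta$ there is a set of times $\mathcal M$, determined by $J,\gamma,\zeta$, whose measure in $[0,t]$ is at most $Ct/\log(2+t)$. Almost surely, $\mathcal E(t)\to0$ as $t\to\infty$ outside $\mathcal M$, and $\mathcal E_c(t)\le Ct^{-1/8}$ for all large $t\notin\mathcal M$.

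(c) If $\Omega_d\equiv0$, the set-point variant gives
$$\mathbb E[\mathcal E_c(t)^2]\le C(1+t)^{-1/2},$$
uniformly over $R(0)\in SO(3)$ and $|b_1|,|b_2|\le1$.

*Proof.* By (11), the hypothesis of Theorem 1 holds. All errors have bounded moments on bounded time intervals, by (7) and the definitions of the estimates. It therefore suffices to treat large $n$. We condition on $\zeta$ until Step 3.

**Step 1: Phase 5.** On $\mathcal G_n$, apply Lemma 2 with $\tau\le2D$. By (8) and (11),
$$\eta\le D^{-1.26}+2D\cdot D^{-2.16}\le3D^{-1.16},\qquad K\le CD^{0.03}.$$
Then $K^2\tau\eta\le CD^{-0.1}$, so the smallness condition holds for large $n$. Throughout Phase 5,
$$\|R-R_*\|+|\Omega-\Omega_*|\le C\big(D^{-0.36}+T^{-1/4}+D^{-0.13}\big)\le CD^{-1/8}.\tag{12}$$

**Step 2: the remaining times and outcomes.** By (7) and Cauchy–Schwarz, at every time of cycle $n$,
$$\mathbb E\big[(1+|\Omega|)^p\,\mathbf 1_{\mathcal G_n^c}\big]\le C/D.\tag{13}$$
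On $\mathcal G_n$ we have $|\Omega|\le C$ from local time $5T$ to the end of the cycle, in either variant. Hence $\Omega=O_{\rm m}(1)$ there, including at $t_{n+1}$. Lemma 1 carries this bound through the next Phase 1, and Theorem 1(a) covers Phases 2 and 3. All moments of $\mathcal E$ are thus bounded uniformly in time.

Let $\mathcal M_n\subset[0,2D]$ consist of the local times of Phases 1–4, together with the first two units and the last unit of each block. It does not depend on $\zeta$, and its measure is at most
$$CD^{9/10}+3(2D/L+1)\le CD/\log D.$$
Outside $\mathcal M_n$, the nominal motion equals the reference. By (12), (13) and Theorem 1(a), at each local time $s$ of the cycle,
$$\mathbb E[\mathcal E(t_n+s)^p\mid\zeta]\le g_n(s):=C\,\mathbf 1_{\mathcal M_n}(s)+CD^{-1/40}.\tag{14}$$

**Step 3: averaging over $\zeta$.** A fixed time $t$ can lie in cycle $n$ only if $t/4<2^n\le t$, which allows at most two values of $n$. For each, $t-t_n$ has density at most $2^{-n}$. Therefore
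$$\mathbb E[\mathcal E(t)^p]\le\sum_{t/4<2^n\le t}2^{-n}\int_0^{2^{n+1}}g_n(s)\,ds\le\frac C{\log t}.\tag{15}$$
This proves (a).

**Step 4: sample paths.** Let $\mathcal M=\bigcup_n\big((t_n+\mathcal M_n)\cap[t_n,t_{n+1})\big)$. Summing the measures of the $\mathcal M_n$ gives the stated bound on its measure. By Borel–Cantelli, almost surely $\mathcal G_n$, and hence (12), holds for all large $n$.

The parameter errors from Phases 1 and 2 have second moments summable in $n$, so they tend to zero almost surely. The changes made in Phase 4 tend to zero deterministically. This proves (b).

**Step 5: the set-point variant.** Here $R_\circ=R_d$. At a local time $s\ge10T$, the first step of Phase 4 is over. The current step satisfies $s-5T\le10\ell$, so $\ell\ge s/20$. By (9), (13) and $\mathbb E[\tilde b^2\mid\zeta]\le C/T$,
$$\mathbb E[\mathcal E_c(t_n+s)^2\mid\zeta]\le\begin{cases}C,&s<10T,\\ C(s^{-4/5}+T^{-1}),&s\ge10T.\end{cases}$$
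The integral of this bound over $[0,2D]$ is at most $C(T+D^{1/5}+D/T)\le C\sqrt D$. Averaging as in (15) proves (c). ∎

Part (a) makes every positive number an ultimate mean-square bound, from every initial state. It covers the attitude, velocity, bias and disturbance errors of [1, Theorem 2]. The network weight error in that theorem has no counterpart here, since no network is used. If $\zeta$ is fixed instead of random, (14) gives the same rate in time average.

## VI. Summary of Implementation

Draw $\zeta$ once. At each time $t_n=2^n\zeta$, restart the following sequence with $D=2^n$ and $T=\lceil\sqrt D\rceil$.

1. Let the body tumble under damping, and average the vector outputs to obtain $\hat b_i$.
2. Compute $\hat W_b$ and $\hat d$ from (5) and (6).
3. Slow the body with gain $T^{-1/12}$.
4. Refine the velocity and $\hat d$ on doubling windows, until a step with $\ell\ge D^{9/10}$ is complete. In the set-point variant, continue to $t_{n+1}$.
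5. For each block of length $L$, compute $\Psi$, choose $O$ and its maneuver by Lemma 3, and apply (4).

## VII. Performance Limits

In this section $\Sigma$ is invertible. The first result shows that, for unstable steady rotations, some recurring departure from the reference is unavoidable.

**Theorem 3.** Let $\Sigma$ be invertible. Let $\Omega_d$ be constant, and suppose $A(\Omega_d)$ has an eigenvalue with positive real part. There is $\rho>0$, depending only on $J,\Omega_d,\Sigma$, with the following property. For every admissible controller, all $R(0),d,W_b,b_1,b_2$, and Lebesgue-almost every $\Omega(0)$,
$$\limsup_{t\to\infty}\mathcal E_c(t)\ge\rho\quad\text{almost surely}.$$
If the principal moments are distinct, the eigenvalue condition holds whenever all three components of $\Omega_d$ are nonzero.

*Proof.* For the last statement, $\det A(\omega)=2a_1a_2a_3\omega_1\omega_2\omega_3$. If this is nonzero, there is a nonzero real eigenvalue. The trace is zero, so some eigenvalue has positive real part.

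Choose $\lambda>0$ below all positive real parts of eigenvalues of $A(\Omega_d)$. Then $A(\Omega_d)-\lambda I$ is hyperbolic. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $H$ and a unit vector $u$ with $u^\top Hu>0$ and
$$HA(\omega)+A(\omega)^\top H-2\lambda H>0$$
at $\omega=\Omega_d$. Choose $\rho$ so that this inequality persists for $|\omega-\Omega_d|\le\rho$ and so that $\|\Sigma^{-1}\|^2\rho^2<\lambda/2$.

Given $\Omega(0)=\omega$, the state is a functional of the seed and $X$, jointly measurable with $\omega$. For integers $m\le t$, let $B_{m,t}(\omega)$ be the event that $\mathcal E_c\le\rho$ on $[m,t]$.

Fix the seed and $X$, and hence $U$. The difference $\Delta=\Omega-\Omega'$ of two solutions satisfies $\dot\Delta=A(\frac12(\Omega+\Omega'))\Delta$. If both stay within $\rho$ of $\Omega_d$ on $[m,t]$, then
$$4\rho^2\|H\|\ge\Delta(t)^\top H\Delta(t)\ge e^{2\lambda(t-m)}\Delta(m)^\top H\Delta(m).$$
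Their possible values at time $m$ therefore meet each line parallel to $u$ in a set of diameter at most $Ce^{-\lambda(t-m)}$. These values also lie in a ball of radius $\rho$. By Fubini's theorem and volume preservation, the set of $\omega$ for which $B_{m,t}(\omega)$ occurs has volume at most $Ce^{-\lambda(t-m)}$.

Let $\mathbb Q$ be the law of the seed and $X$ when $(R,\Omega)$ in (3) is replaced by $(R_d,\Omega_d)$. It does not depend on $\omega$. By Tonelli's theorem,
$$\int\sum_{t\ge m}e^{\lambda t/2}\,\mathbb Q(B_{m,t}(\omega))\,d\omega<\infty.$$
Thus $e^{\lambda t/2}\mathbb Q(B_{m,t}(\omega))\to0$ for almost every $\omega$ and every $m$.

Fix such an $\omega$. Let $\mathbb P_\omega$ be the closed-loop law and $\Lambda_t$ its density relative to $\mathbb Q$ on $[0,t]$. Apply F2 conditionally on the seed. On $B_{m,\infty}=\bigcap_tB_{m,t}$, the two drifts differ by at most $\sqrt2\rho$ after time $m$. On this event the stochastic integral has quadratic variation $O(t)$, so it is almost surely $o(t)$. Hence, on this event,
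$$\limsup_{t\to\infty}t^{-1}\log\Lambda_t\le\|\Sigma^{-1}\|^2\rho^2<\lambda/2.$$
It follows that
$$\mathbb P_\omega(B_{m,\infty})\le e^{\lambda t/2}\,\mathbb Q(B_{m,t})+\mathbb P_\omega\big(B_{m,\infty}\cap\{\Lambda_t>e^{\lambda t/2}\}\big)\longrightarrow0.$$
A union over $m$ finishes the proof. ∎

The second result matches Theorem 2(c).

**Theorem 4.** Let $\Sigma$ be invertible and $\Omega_d\equiv0$. Fix $\Omega(0),d,W_b$. For every admissible controller and every $t\ge1$,
$$\sup_{R(0),\ |b_1|,|b_2|\le1}\ \frac1t\int_0^t\mathbb E\|R-R_d\|^2ds\ \ge\ \frac{t^{-1/2}}{16+\|\Sigma^{-1}\|^2}.$$

*Proof.* Choose a rotation $O$ with $\|O-I\|=\varepsilon:=t^{-1/4}$. Model 0 has $R(0)=R_d$ and $b_i=0$. Model 1 has $R(0)=OR_d$ and $b_i=R_d^\top(I-O^\top)r_i$, so $|b_i|\le1$.

For the same seed and path $X$, the two models have equal angular velocities, and their attitudes satisfy $R^{(1)}=OR^{(0)}$. The functionals $\mathcal J_j=\int_0^t\|R^{(j)}-R_d\|^2ds$ therefore satisfy
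$$\mathcal J_0+\mathcal J_1\ge\varepsilon^2t/2.$$
The gyro drifts agree, and the drifts of $Y_i$ differ by $(R^{(0)}-R_d)^\top(O^\top-I)r_i$. Put $\mu=t^{-1/2}\max_j\mathbb E_j\mathcal J_j$. By F2,
$${\rm KL}(\mathbb P_0\|\mathbb P_1)\le\|\Sigma^{-1}\|^2\varepsilon^2\,\mathbb E_0\mathcal J_0\le\|\Sigma^{-1}\|^2\mu.$$
Apply F3 to the event $\{\mathcal J_0\ge\varepsilon^2t/4\}$. This gives
$$2\mu\sqrt t\ge\mathbb E_0\mathcal J_0+\mathbb E_1\mathcal J_1\ge\frac{\sqrt t}8\exp(-\|\Sigma^{-1}\|^2\mu).$$
Hence $16\mu\ge1-\|\Sigma^{-1}\|^2\mu$, which is the claim. ∎

## VIII. Conclusion

For a rigid body with known inertia, unconstrained torque and a previewed reference of bounded velocity and acceleration, white sensor noise, constant biases and a constant disturbance force no steady-state mean-square error. The SGUUB guarantee of [1] can be replaced by global convergence of every moment to zero. Under nondegenerate noise, global almost sure convergence is impossible along unstable steady rotations, and the set-point rate $t^{-1/2}$ is minimax optimal in time average.

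We do not claim that the rate $1/\log t$ is optimal for general references. Whether the preview or the knowledge of the inertia can be removed also remains open.
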